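# No Polynomial-Time Test between B- and C-Stationarity Unless P-Matrix LCPs Are Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a stationarity concept for programs with complementarity constraints can be necessary for optimality, at least as strong as C-stationarity, and checkable in polynomial time. We show that any such concept would give a polynomial-time algorithm for the P-matrix linear complementarity problem, even if it applied only to affine problems satisfying the MPEC-MFCQ. The two questions are equivalent for affine problems with one design variable, a P-matrix equilibrium constraint, and no other constraints.

We also consider computing exact C- or M-multipliers at a point known to be the unique solution of an affine problem. This task is polynomially equivalent to finding either such multipliers or a descent direction for an arbitrary linearized problem. The proofs use probabilistically checkable proofs to control spurious multipliers.

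**Keywords:** Equilibrium Constraints, B-Stationarity, C-Stationarity, M-Stationarity, P-Matrices, PCP Theorem.

**AMS-MSC2020:** 90C33, 90C60, 68Q17

## 1 Introduction

A mathematical program with equilibrium constraints (MPEC) optimizes over the solutions of a complementarity system:

$$
\underset{x,y}{\text{minimize}}\ f(x,y)\quad\text{subject to}\quad c(x,y)\ge0,\quad 0\le y\perp F(x,y)\ge0. \tag{1.1}
$$

Linearizing the active constraints at a feasible point gives a homogeneous linear program with equilibrium constraints (LPEC),

$$
\underset{d\in\mathbb R^n}{\text{minimize}}\ g^Td\quad\text{subject to}\quad Ad\ge0,\quad 0\le Ud\perp Vd\ge0. \tag{1.2}
$$

Here $U$ and $V$ have one row for each of the $q$ degenerate pairs, and equations are written as pairs of inequalities. A *descent direction* is a feasible $d$ with $g^Td<0$. The point is *B-stationary* if there is none. A *multiplier* is a solution of

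$$
g=A^T\lambda+U^T\mu+V^T\nu,\qquad\lambda\ge0. \tag{1.3}
$$

It is a *C-multiplier* if $\mu_i\nu_i\ge0$ for all $i$. It is an *M-multiplier* if, for each $i$, either $\mu_i\nu_i=0$ or $\mu_i,\nu_i>0$.

Leyffer and Munson (2007) argue that C- and M-stationarity are too weak, and they design a method that converges to B-stationary points. The price is a subproblem with $2^q$ linear pieces. Nurkanović and Leyffer (2025) and Hu et al. (2026) pursue the same goal. This raises the question of what is saved by settling for less.

Every B-stationary point has an M-multiplier, and hence a C-multiplier (Flegel and Kanzow, 2005; Ye, 2005; Harder, 2021). In nonlinear programming, one linear program (LP) returns either a descent direction or a multiplier. For MPECs there are finite procedures (Gfrerer, 2014; Benko and Gfrerer, 2018), but we know of no polynomial one. To cover both existing and future concepts, we make the following definition.

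**Definition 1.1.** *A test is* admissible *on a class of LPECs if it accepts whenever $d=0$ is the unique solution, and rejects whenever there is no C-multiplier. In all other cases it may give either answer.*

B-, M-, and C-stationarity are admissible, as is every concept between B- and C-stationarity.

Our main contribution is to show that **any admissible test running in polynomial time would solve the P-matrix linear complementarity problem (P-LCP) in polynomial time**. This holds even under the MPEC Mangasarian–Fromovitz constraint qualification (MPEC-MFCQ). On the class of one-parameter P-matrix MPECs the converse also holds (Theorem 4.1). We further show that knowing the solution does not make C- or M-multipliers easier to compute, up to polynomial reductions (Theorem 4.2).

No polynomial algorithm for the P-LCP is known. One would also solve simple stochastic games (Gärtner and Rüst, 2005) and the ARRIVAL problem (Haslebacher et al., 2026).

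Earlier hardness results concern individual solution concepts. Examples are stationarity tests for piecewise affine functions (Tian and So, 2025) and local solutions of bilevel programs (Prokopyev and Ralphs, 2024). Anagnostides and Zheng (2026) reduce the P-LCP to a refinement of coarse correlated equilibrium. Such results do not exclude an easy concept lying between two hard ones. Our problem also cannot be NP-hard unless NP = coNP (Proposition 5.2).

Section 2 explains why the obvious reduction fails. Section 3 states our construction, and Section 4 proves the main results. Section 5 discusses extensions and limits.

**Notation.** The norm $\|\cdot\|$ is the $\ell_\infty$-norm, and $e_m$ is a unit vector. Truth values are $\pm1$, with $+1$ meaning true. The symbol X stands for either C or M.

## 2 Motivation

### 2.1 Pieces and P-Matrices

Each $w\in\{\pm1\}^q$ defines a *piece* of (1.2). This is the LP that adds $(Vd)_i=0$ where $w_i=1$, and $(Ud)_i=0$ where $w_i=-1$. We call $w$ a *descent piece* if it contains a descent direction. By Farkas' lemma, $w$ is not a descent piece if and only if some multiplier satisfies

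$$
\mu_i\ge0\ \text{ where } w_i=1,\qquad \nu_i\ge0\ \text{ where } w_i=-1. \tag{2.1}
$$

A square matrix $M$ is a *P-matrix* if all its principal minors are positive. We use two classical properties (Cottle et al., 1992, Section 3.3):

- For every $r$, the system $0\le y\perp My+r\ge0$ has a unique solution $y^*$.
- If $\nu_i(M^T\nu)_i\le0$ for all $i$, then $\nu=0$.

The P-LCP asks for $y^*$.

**Proposition 2.1.** *Let $M$ be a P-matrix. Then the LPEC*

$$
\underset{t,y}{\text{minimize}}\ -t\quad\text{subject to}\quad 0\le y\perp My+rt\ge0 \tag{2.2}
$$

*has no C-multiplier. Its descent directions are the positive multiples of $(1,y^*)$.*

**Proof.** Equation (1.3) reads $\mu=-M^T\nu$ and $r^T\nu=-1$. The C-condition forces $\nu=0$, a contradiction. The second claim follows from the uniqueness of $y^*$. □

### 2.2 Failure of the Direct Reduction

Proposition 2.1 shows that finding a descent direction is at least as hard as the P-LCP. It says nothing about admissible tests, which simply reject (2.2).

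One could change the objective so that B-stationarity encodes a question about $y^*$. However, multipliers may then exist whatever the answer is. Consider

$$
\text{minimize}\ -t+2y_1-2y_2\quad\text{subject to}\quad 0\le y_i\perp y_i-t\ge0,\quad i=1,2.
$$

Feasible points satisfy $y_1=y_2=\max(t,0)$, so the objective equals $-t$. Nevertheless, $\mu=(1,-2)$ and $\nu=(1,0)$ form an M-multiplier. This multiplier assigns different slopes to two copies of the same kink.

A multiplier can choose the slope at every kink independently. A reduction must therefore control all combinations of slopes, including those that occur at no feasible point. Fearnley et al. (2024) meet a local version of this difficulty when they simulate circuits by quadratic programs.

## 3 Construction Statement

### 3.1 Outline of the Construction

We add a nonnegative piecewise linear term to the objective. Given a descent direction, this term identifies a descent piece and checks it with a Boolean circuit $\Psi$. If the check succeeds, the term cancels the descent.

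Identifying the piece requires exponentially large slopes, which a multiplier could exploit as in Section 2.2. We therefore pass the result through a *sieve*. The sieve preserves the size of any signal that encodes a satisfying input of $\Psi$. In contrast, every choice of slopes makes its output exponentially small, unless that choice reveals a satisfying input.

### 3.2 Definitions and Notation

**Definition 3.1.** *A* network *with input $x$ is a sequence of gates*

$$z_i=\max(p_i,p_i'),$$

*where $p_i$ and $p_i'$ are rational linear forms in $(x,z_1,\dots,z_{i-1})$. Its outputs are linear forms in $(x,z)$.*

*Given $\theta_i\in[0,1]$ for each gate, the* blend *$N_\theta$ of a network $N$ is the linear map obtained by setting $z_i=\theta_ip_i+(1-\theta_i)p_i'$.*

Networks can compute minima and absolute values. Any linear form $p$ can be stored in a gate $\max(p,p)$, so sizes add under composition. A blend with rational data can be evaluated in polynomial time by solving a triangular system.

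We use the PCP theorem (Arora and Safra, 1998; Arora et al., 1998) in the following witness-preserving form.

**Theorem 3.1.** *There are a constant $\varepsilon\in(0,1)$ and polynomial-time algorithms that*

1. *turn a Boolean circuit $\Psi$ into a conjunction $\varphi$ of clauses with three literals each;*
2. *turn a satisfying input $w$ of $\Psi$ into a satisfying assignment $\sigma(w)$ of $\varphi$; and*
3. *turn any assignment violating at most a fraction $\varepsilon$ of the clauses into a satisfying input of $\Psi$.*

This form follows from PCPs of proximity with an efficient prover (Ben-Sasson et al., 2006; see Chen and Williams, 2019, for the three-literal version). For any fixed $\delta>0$, these turn a circuit into clauses in its inputs and auxiliary variables. Satisfying inputs extend efficiently to satisfying assignments. An assignment violating at most a suitable constant fraction of the clauses has its input part within relative distance $\delta$ of a satisfying input.

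Apply this to the circuit checking that its input is the codeword of some $w$ satisfying $\Psi$. Use a code that can be encoded, and decoded from a fraction $\delta$ of errors, in polynomial time (Spielman, 1996). Decoding then gives part 3.

**The score.** Set $\eta=\varepsilon/28$, and fix a constant $k$ with $(1-\eta)^k\le4^{-4}$. For a clause $c$ of $\varphi$, let $\mathcal A_c\subset\{\pm1\}^3$ be the seven value triples that make it true. For $a\in\mathcal A_c$, put $a_0=1$.

Choose a clause $c$ uniformly. Independently choose $j\in\{0,1,2,3\}$ with probabilities $\frac12,\frac16,\frac16,\frac16$. The *question* $\omega$ is the $j$th variable of $c$ if $j\ge1$, and a fixed symbol $*$ if $j=0$.

Boldface denotes $k$ independent repetitions. Thus $\mathbf a\in\mathcal A_{\mathbf c}\subset\{\pm1\}^{3k}$, and $\mathbf a_{\mathbf j}\in\{\pm1\}^k$ lists the selected entries.

A *table* $\pi$ has a real entry $\pi(\mathbf c,I)$ for each $\mathbf c$ and each $I\subseteq\{1,\dots,3k\}$. Let $\chi_I(\mathbf a)$ be the product of the entries of $\mathbf a$ indexed by $I$. Define

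$$
\hat\pi(\mathbf c,\mathbf a)=8^{-k}\sum_I\pi(\mathbf c,I)\,\chi_I(\mathbf a),
$$

$$
S(\pi)=\mathbb E_{\boldsymbol\omega}\ \max_{\mathbf b\in\{\pm1\}^k}\ \mathbb E\Big[\max_{\mathbf a\in\mathcal A_{\mathbf c}:\ \mathbf a_{\mathbf j}=\mathbf b}|\hat\pi(\mathbf c,\mathbf a)|\ \Big|\ \boldsymbol\omega\Big], \tag{3.1}
$$

where an empty maximum is zero. Because $k$ is constant, $S$ is a network of polynomial size. The table of an assignment $\sigma$ is $\pi^\sigma(\mathbf c,I)=\chi_I(\sigma|_{\mathbf c})$.

**The sieve.** Let $\Psi$ have $q$ inputs. Unrolling the algorithm in Theorem 3.1(2) gives a polynomial-size circuit of OR and NOT gates. On each satisfying $w$, it outputs the tables $\pi^{\sigma(w)}$ and $w_i\pi^{\sigma(w)}$ for $i=1,\dots,q$. Constants are produced from $w_1\vee\neg w_1$.

Replace OR by the maximum and NOT by negation. This gives a network on $\mathbb R^q$ whose corresponding outputs we call $\Pi(x)$ and $\Pi_i(x)$. Define

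$$
\Phi_i(x)=S\Big(\frac{\Pi(x)+\Pi_i(x)}2\Big)-S\Big(\frac{\Pi(x)-\Pi_i(x)}2\Big),\qquad i=1,\dots,q. \tag{3.2}
$$

The *sieve of depth $K$* is the network $Z(x)=|(\Phi^K(x))_1|$, where $\Phi^K$ is the $K$-fold composition.

### 3.3 A Sieve Reduction for MPECs

Scaling the objective or a constraint row by a positive number preserves the signs of multipliers. We may therefore assume that (1.2) has integer data. Let $H\ge1$ bound their absolute values, and put

$$R=n\cdot n!\,H^n.$$

> **Sieve Reduction**
>
> Given an integer LPEC $L$ with $q\ge1$ and a circuit $\Psi$ on $\{\pm1\}^q$:
>
> 1. Set $\Lambda=4qR$. Let $K$ be the least integer with $2^K>4RH(\Lambda+q)$.
> 2. Write $t=-g^Td$. For $l=0,\dots,q$ and $i=1,\dots,q$, set
> $$x^{(l)}_i=\max\big(-t,\ \min(t,\ \Lambda(Ud-Vd)_i-2lt)\big).$$
> 3. Using $q+1$ copies of the sieve of depth $K$, form the network
> $$N(d)=\max_l Z(x^{(l)}).$$
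> Let $z_{\rm out}$ be its last gate.
> 4. Return the LPEC $L^\Psi$ in the variables $(d,z)$:
> $$\begin{aligned}\text{minimize}\quad&g^Td+2z_{\rm out}\\ \text{subject to}\quad&Ad\ge0,\quad 0\le Ud\perp Vd\ge0,\\&0\le z_i-p_i\perp z_i-p_i'\ge0\quad\text{for every gate of }N.\end{aligned}$$

The last constraints say exactly that $z_i=\max(p_i,p_i')$. Since $K$ is polynomial in the length of $L$, the reduction runs in polynomial time.

A second construction supplies the MPEC-MFCQ. For an integer LPEC $L$, with its own constants $H$ and $R$, define

$$
\psi(d,u,v)=g^Td+R\max\big(0,\,-Ad,\,|Ud-u|,\,|Vd-v|\big)+\frac{\|(d,u,v)\|}{2RH}. \tag{3.3}
$$

The maximum runs over all components. Choosing one term from this maximum and one from the norm writes $\psi$ as a maximum of polynomially many linear forms $\ell_j$. The *minimax form* $L^\sharp$ is

$$
\text{minimize}\ s\quad\text{subject to}\quad s\ge\ell_j(d,u,v)\ \ \forall j,\quad 0\le u\perp v\ge0. \tag{3.4}
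$$

## 4 Equivalence Proof

### 4.1 Preliminaries

We begin with two standard estimates.

**Proposition 4.1.** *Let (1.2) have integer data.*

1. *If $w$ is not a descent piece, then some multiplier satisfies (2.1) and $\|(\lambda,\mu,\nu)\|_1\le R$.*
2. *Suppose that $\lambda\ge0$, that $(\mu,\nu)$ satisfies the sign condition of an X-multiplier, and that*
$$\|g-A^T\lambda-U^T\mu-V^T\nu\|<1/R.$$
*Then one LP yields an exact X-multiplier.*

**Proof.** Let $\mathcal K$ be a cone generated by some rows of $A$, $\pm U$, and $\pm V$.

If $g\in\mathcal K$, then $g$ is a nonnegative combination of at most $n$ independent generators. By Cramer's rule, each coefficient is at most $n!H^n$. Choosing the generators permitted by (2.1) proves part 1.

If $g\notin\mathcal K$, then some $d$ is nonnegative on all generators and satisfies $g^Td\le-1$. Cramer's rule, applied to a minimal face of this system, gives such a $d$ with $\|d\|_1\le R$. Every $p\in\mathcal K$ then satisfies

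$$1\le(p-g)^Td\le R\,\|p-g\|.$$

For part 2, take as generators the rows of $A$ and the vectors $\operatorname{sign}(\mu_i)U_i$ and $\operatorname{sign}(\nu_i)V_i$. The last inequality shows that $g\in\mathcal K$, and an LP finds a representation. Each new entry of $(\mu,\nu)$ is zero or has the sign of the old one. This preserves both the C- and the M-condition. □

### 4.2 Assumptions

**Assumption 4.1.** *All data are rational and written in binary, and algorithms are deterministic. An algorithm for a class of problems need be correct and polynomial only on inputs from that class.*

We consider two classes of LPECs. Each member is itself an affine MPEC (1.1), examined at the origin.

The class $\mathcal P$ consists of the problems

$$
\underset{t\in\mathbb R,\ y}{\text{minimize}}\ g_0t+g_y^Ty\quad\text{subject to}\quad0\le y\perp My+rt\ge0, \tag{4.1}
$$

where $M$ is a P-matrix.

The class $\mathcal F$ consists of all problems of the form (3.4), with arbitrary linear forms $\ell_j$. These satisfy the MPEC-MFCQ at every feasible point. Indeed, the components of $u$ and $v$ are independent variables, and increasing $s$ relaxes every other constraint.

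### 4.3 Main Results

**Theorem 4.1.** *Under Assumption 4.1, the following statements are equivalent.*

- **E1** *The P-LCP can be solved in polynomial time.*
- **E2** *B-stationarity can be decided in polynomial time on $\mathcal P$.*
- **E3** *Some admissible test on $\mathcal P$ runs in polynomial time.*
- **E4** *A C-multiplier can be computed in polynomial time for every problem in $\mathcal P$ whose unique solution is the origin.*

*Moreover, a polynomial-time admissible test on $\mathcal F$ implies* **E1**.

**Theorem 4.2.** *Under Assumption 4.1, the following statements are equivalent for each $\mathrm X\in\{\mathrm C,\mathrm M\}$.*

- **F1** *An X-multiplier can be computed in polynomial time for every problem in $\mathcal F$ whose unique solution is the origin.*
- **F2** *For every LPEC (1.2), either a descent direction or an X-multiplier can be computed in polynomial time.*

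*Each of them implies* **E1**.

**Outline of Proof.** We first show that a table with a large score reveals a satisfying input of $\Psi$ (Lemmas 4.1 and 4.2). This gives the two properties of the sieve (Lemma 4.3). Next we show that the sieve cancels descent (Lemma 4.4) and that multipliers of $L^\Psi$ can be decoded (Lemma 4.5). Lemma 4.6 transfers these facts to the minimax form.

### 4.4 Proof of the Equivalences

The first two lemmas adapt the analytic proof of parallel repetition by Dinur and Steurer (2014). The question $*$ follows an idea of Feige and Kilian (2000). We give the details because we need an efficient decoder.

For a nonnegative function $h$ on the pairs $(c,a)$ with $a\in\mathcal A_c$, define

$$
(Th)(c)=\sum_{a\in\mathcal A_c}h(c,a),\qquad (Gh)(\omega,b)=\mathbb E\Big[\sum_{a\in\mathcal A_c:\ a_j=b}h(c,a)\ \Big|\ \omega\Big].
$$

We use the norms

$$\|Th\|_2^2=\mathbb E\,(Th)(c)^2,\qquad\|Gh\|_2^2=\mathbb E\sum_b(Gh)(\omega,b)^2.$$

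**Lemma 4.1.** *Suppose that $\|Gh\|_2^2>(1-\eta)\|Th\|_2^2$. For each variable $\omega$, let $\sigma(\omega)$ maximize $(Gh)(\omega,\cdot)$. Then $\sigma$ violates at most a fraction $28\eta=\varepsilon$ of the clauses.*

**Proof.** The strict inequality implies $h\ne0$. Write $\bar h=Th$, and scale $h$ so that $\mathbb E\bar h^2=1$.

Let $\mathbb E'$ denote expectation conditional on $j\ge1$. For a variable $\omega$, let $P$ and $Q$ be the larger and smaller values of $(Gh)(\omega,\cdot)$. Put $W=P+Q=\mathbb E[\bar h\mid\omega]$. Then

$$
1-\eta<\tfrac12(\mathbb E\bar h)^2+\tfrac12\mathbb E'[P^2+Q^2].
$$

Jensen's inequality gives $(\mathbb E\bar h)^2\le1$ and $\mathbb E'[P^2+Q^2]\le\mathbb E'W^2\le1$. Hence $(\mathbb E\bar h)^2$ and $\mathbb E'[P^2+Q^2]$ are both at least $1-2\eta$. It follows that

$$
\mathbb E'(1-W)^2\le\mathbb E(1-\bar h)^2=2-2\,\mathbb E\bar h\le4\eta,
\qquad
\mathbb E'Q^2\le\mathbb E'[PQ]\le\eta.
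$$

Since $W\le2P$, the Cauchy–Schwarz inequality gives

$$
\mathbb E'Q=\mathbb E'[WQ]+\mathbb E'[(1-W)Q]\le2\eta+2\eta=4\eta.
$$

Let $\mathcal B$ be the set of violated clauses, and let $\beta$ be its fraction of all clauses. If $c\in\mathcal B$, then each $a\in\mathcal A_c$ disagrees with $\sigma$ in at least one of its three positions. Thus

$$\mathbb E[\bar h1_{\mathcal B}]\le3\,\mathbb E'Q\le12\eta.$$

Finally,

$$
\beta=\mathbb E[\bar h1_{\mathcal B}]+\mathbb E[(1-\bar h)1_{\mathcal B}]\le12\eta+2\sqrt{\eta\beta}\le14\eta+\beta/2,
$$

so $\beta\le28\eta$. □

**Lemma 4.2.** *The score has the following properties.*

1. *If $\sigma$ satisfies $\varphi$, then $S(\pi^\sigma)=1$.*
2. *Every blend satisfies $|S_\theta(\pi)|\le S(\pi)$.*
3. *From a rational table with $\|\pi\|\le1$ and $S(\pi)>1/4$, a satisfying input of $\Psi$ can be computed in polynomial time.*

**Proof.** By orthogonality of the characters, $\hat\pi^\sigma(\mathbf c,\mathbf a)$ is one if $\mathbf a=\sigma|_{\mathbf c}$ and zero otherwise. In (3.1), choose $\mathbf b=\sigma(\boldsymbol\omega)$, with $\sigma(*)=1$. This proves part 1.

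A blend of $|p|=\max(p,-p)$ has absolute value at most $|p|$. All later operations in (3.1) are maxima and averages. Part 2 follows by induction over these operations.

For part 3, put $f=\hat\pi^2$ on the pairs with $\mathbf a\in\mathcal A_{\mathbf c}$. For $i=0,\dots,k$, let

$$
n_i=\big\|(G^{\otimes i}\otimes T^{\otimes(k-i)})f\big\|_2^2,
$$

where the norm averages over questions and clauses and sums over the answers $b$. Parseval's identity gives $\sum_{\mathbf a}f(\mathbf c,\mathbf a)\le1$, so $n_0\le1$.

The repetitions remain independent after conditioning on $\boldsymbol\omega$. By Jensen's inequality, the conditional expectation in (3.1) is therefore at most $(G^{\otimes k}f)(\boldsymbol\omega,\mathbf b)^{1/2}$. Hence

$$
S(\pi)\le\mathbb E\Big(\sum_{\mathbf b}(G^{\otimes k}f)(\boldsymbol\omega,\mathbf b)^2\Big)^{1/4}\le n_k^{1/4}.
$$

Thus $n_k>4^{-4}\ge(1-\eta)^kn_0$, and so $n_i>(1-\eta)n_{i-1}$ for some $i$.

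Apply $G$ to $f$ in the slots before $i$ and $T$ in the slots after $i$. Fixing the arguments in those slots leaves a nonnegative function $h$ of slot $i$. The numbers $n_i$ and $n_{i-1}$ are sums of $\|Gh\|_2^2$ and $\|Th\|_2^2$, respectively, over these functions, with the same nonnegative weights. Hence one of them satisfies the hypothesis of Lemma 4.1.

Because $k$ is constant, we can list all these functions in polynomial time. Lemma 4.1 and Theorem 3.1(3) then give a satisfying input. □

Next, we establish the two properties of the sieve.

**Lemma 4.3.** *The sieve $Z$ of depth $K$ is nonnegative and has the following properties.*

1. *If $w$ satisfies $\Psi$ and $\tau\ge0$, then $Z(\tau w)=\tau$.*
2. *From rational $\theta$ and $x$ with $|Z_\theta(x)|>2^{-K}\|x\|$, a satisfying input of $\Psi$ can be computed in polynomial time.*

**Proof.** On input $\tau w$, each wire of the Boolean part carries $\tau$ times its truth value. If $w_i=1$, the two tables in (3.2) are $\tau\pi^{\sigma(w)}$ and $0$. If $w_i=-1$, they are exchanged. Positive homogeneity and Lemma 4.2(1) give $\Phi(\tau w)=\tau w$. This proves part 1.

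For part 2, evaluate the blend stage by stage. Some copy of $\Phi$ must map its input $\xi$ to a vector of norm greater than $\|\xi\|/2$. In particular, $\xi\ne0$.

The blended Boolean part uses only negations and convex combinations. Every table passed to a copy of $S$ in this stage therefore has norm at most $\|\xi\|$. By (3.2) and Lemma 4.2(2), one of these tables satisfies $S(\pi)>\|\xi\|/4$. Apply Lemma 4.2(3) to $\pi/\|\xi\|$. □

The next lemma shows that the added term cancels descent. It uses several shifted thresholds so that one of them rounds correctly, a device familiar from Daskalakis et al. (2009).

**Lemma 4.4.** *Suppose that every descent piece of $L$ satisfies $\Psi$. Then every feasible point of $L^\Psi$ has objective value at least $|g^Td|$.*

**Proof.** The objective value is $-t+2N(d)$, and $N\ge0$. This settles the case $t\le0$.

Let $t>0$, and write $u=Ud$ and $v=Vd$. For each $i$, the inequality

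$$|\Lambda(u_i-v_i)-2lt|<t$$

holds for at most one integer $l$. Among the $q+1$ values of $l$, there is therefore one for which it holds for no $i$. For this value, $x^{(l)}=tw$ with $w\in\{\pm1\}^q$.

If $w_i=1$, then $u_i-v_i>0$, and so $v_i=0$. If $w_i=-1$, then

$$u_i=\max(u_i-v_i,0)\le\frac{2qt}{\Lambda}=\frac t{2R}.$$

Suppose that $w$ is not a descent piece. The multiplier from Proposition 4.1(1) then gives

$$
-t=\lambda^TAd+\mu^Tu+\nu^Tv\ \ge\sum_{i:\,w_i=-1}\mu_iu_i\ \ge-\frac t2,
$$

a contradiction. Hence $w$ satisfies $\Psi$. Lemma 4.3(1) gives $N(d)\ge t$, so the objective value is at least $t$. □

**Lemma 4.5.** *From a rational X-multiplier of $L^\Psi$, one can compute in polynomial time either an X-multiplier of $L$ or a satisfying input of $\Psi$.*

**Proof.** Let $(\lambda,\mu,\nu)$ be the components belonging to the constraints of $L$. Let $(\mu_i',\nu_i')$ belong to gate $i$. Equation (1.3) says that, for all $(d,z)$,

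$$
g^Td+2z_{\rm out}=(A^T\lambda+U^T\mu+V^T\nu)^Td+\sum_i\big[\mu_i'(z_i-p_i)+\nu_i'(z_i-p_i')\big].
$$

For either choice of X we have $\mu_i'\nu_i'\ge0$. Set

$$\theta_i=\frac{\mu_i'}{\mu_i'+\nu_i'}\in[0,1],$$

with $\theta_i=0$ if both entries vanish. Substitute for $z$ the gate values of this blend at $d$. Every bracket vanishes, and we obtain

$$
2N_\theta(d)=(A^T\lambda+U^T\mu+V^T\nu-g)^Td\qquad\text{for all } d. \tag{4.2}
$$

*Case 1: $|N_\theta(e_m)|<1/(2R)$ for all $m$.* By (4.2) and Proposition 4.1(2), one LP gives an X-multiplier of $L$.

*Case 2: $|N_\theta(e_m)|\ge1/(2R)$ for some $m$.* At $d=e_m$, each blended $x_i^{(l)}$ is a convex combination of $t$, $-t$, and $\Lambda(Ud-Vd)_i-2lt$. Hence $\|x^{(l)}\|\le2H(\Lambda+q)$.

The number $N_\theta(e_m)$ is a convex combination of the blended sieve outputs. By the choice of $K$, one of them satisfies

$$
|Z_\theta(x^{(l)})|\ge\frac1{2R}>2^{-K}\,2H(\Lambda+q)\ge2^{-K}\|x^{(l)}\|.
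$$

Lemma 4.3(2) gives a satisfying input. □

The X-multipliers form a finite union of rational polyhedra. If one exists, then a rational one exists, so Lemma 4.5 also holds as a statement about existence.

**Lemma 4.6.** *Let $L$ be an integer LPEC.*

1. *If $L$ has no descent direction, then the origin is the unique solution of $L^\sharp$.*
2. *A rational X-multiplier of $L^\sharp$ yields an X-multiplier of $L$ in polynomial time.*

**Proof.** Let $(s,d,u,v)$ be feasible for $L^\sharp$. Choose $w$ such that $v_i=0$ where $w_i=1$, and $u_i=0$ where $w_i=-1$. The multiplier from Proposition 4.1(1) satisfies $\mu^Tu+\nu^Tv\ge0$. Therefore

$$
g^Td\ge\lambda^TAd+\mu^T(Ud-u)+\nu^T(Vd-v).
$$

Because this multiplier has $\ell_1$-norm at most $R$, the first two terms of (3.3) have a nonnegative sum. Thus $s\ge\|(d,u,v)\|/(2RH)$, which proves part 1.

A multiplier of $L^\sharp$ consists of $(\mu,\nu)$ and convex weights $\kappa_j$ such that

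$$\sum_j\kappa_j\ell_j(d,u,v)=\mu^Tu+\nu^Tv\qquad\text{for all }(d,u,v).$$

Substitute $u=Ud$ and $v=Vd$. Each $\ell_j$ becomes the sum of three terms: $g^Td$, either $0$ or $-R(Ad)_i$ for some $i$, and a form with coefficients of absolute value at most $1/(2R)$. Hence

$$\|g-A^T\lambda-U^T\mu-V^T\nu\|\le\frac1{2R}$$

for some $\lambda\ge0$. Proposition 4.1(2) completes the proof. □

We can now prove the main results.

**Proof of Theorem 4.2.** A problem solved by the origin has no descent direction, so **F2** implies **F1**.

Assume **F1**, and let $L$ be given. If $q=0$, then one LP suffices. Otherwise, let $\Psi(w)$ state that $w$ is a descent piece. Since linear programming is polynomial, a circuit for $\Psi$ can be built in polynomial time.

By Lemma 4.4, $L^\Psi$ has no descent direction. After clearing denominators, Lemma 4.6(1) shows that the origin is the unique solution of $(L^\Psi)^\sharp\in\mathcal F$. We compute an X-multiplier of this problem by **F1**.

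Lemmas 4.6(2) and 4.5 turn it into an X-multiplier of $L$ or a descent piece of $L$. In the second case, one LP gives a descent direction. This proves **F2**.

Finally, **F2** applied to (2.2) must return a positive multiple of $(1,y^*)$, by Proposition 2.1. This proves **E1**. □

**Proof of Theorem 4.1.** The proof has two parts.

*Part 1: **E1** implies the other three statements.* Solve the complementarity system in (4.1) for $t=\pm1$, obtaining $y^\pm$. The feasible set consists of the two rays through $(\pm1,y^\pm)$. Evaluating the objective on them decides B-stationarity. This gives **E2**, which implies **E3**.

To obtain **E4**, take $\theta\in[0,1]^q$ and put

$$D=\operatorname{diag}(\theta),\qquad J=D+(I-D)M.$$

The determinant of $J$ is affine in each $\theta_i$ and is a principal minor of $M$ at each vertex of the cube. It is therefore positive. Define

$$
\mu=DJ^{-T}g_y,\qquad\nu=(I-D)J^{-T}g_y,\qquad\gamma(\theta)=g_0-r^T\nu.
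$$

Then $g_y=\mu+M^T\nu$ and $\mu_i\nu_i\ge0$. Thus every zero of $\gamma$ gives a C-multiplier.

Let $\theta^\pm_i=1$ if $y^\pm_i=0$, and $\theta_i^\pm=0$ otherwise. By complementarity, the objective value at $(\pm1,y^\pm)$ is $\pm\gamma(\theta^\pm)$. If the origin is a solution, then

$$\gamma(\theta^+)\ge0\ge\gamma(\theta^-).$$

Walk from $\theta^+$ to $\theta^-$, changing one coordinate at a time. We find either a zero of $\gamma$ or an edge on which it changes sign. The function

$$
\gamma(\theta)\det J=\det\begin{pmatrix}J&(I-D)r\\ g_y^T&g_0\end{pmatrix}
$$

is affine on that edge, so a zero is found by solving one linear equation.

*Part 2: **E3** and **E4** each imply **E1**.* Let $L$ be the problem (2.2), with $(M,r)$ scaled to be integer.

We first show that $L^\Psi\in\mathcal P$ after a change of variables. Introduce $y_i'=z_i-p_i$ for each gate. This change is unit triangular, has polynomial size, and leaves the multipliers unchanged. Gate $i$ becomes

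$$0\le y_i'\perp y_i'+p_i-p_i'\ge0,$$

where $p_i-p_i'$ is linear in $(t,y,y_1',\dots,y_{i-1}')$. The matrix of the whole complementarity system is block triangular. Its diagonal blocks are $M$ and a unit triangular matrix, so it is a P-matrix.

Suppose that every descent piece satisfies $\Psi$. By Lemma 4.4, the objective of $L^\Psi$ is at least $|t|$. The only feasible point with $t=0$ is the origin, which is therefore the unique solution.

Assume **E4**, and let $\Psi(w)$ state that $w$ is a descent piece. Compute a C-multiplier of $L^\Psi$. Since $L$ has no C-multiplier, Lemma 4.5 returns a descent piece, and one LP gives $y^*$.

Assume **E3**. For each index $i$, let $\Psi_i(w)$ state that piece $w$ of $L$ contains a point with $t=1$ and $y_i>0$. Linear programming decides this statement. There are two cases.

- If $y_i^*>0$, then every descent piece satisfies $\Psi_i$. The origin is the unique solution of $L^{\Psi_i}$, and the test must accept.
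- If $y_i^*=0$, then $\Psi_i$ is unsatisfiable. By Proposition 2.1 and Lemma 4.5, $L^{\Psi_i}$ has no C-multiplier, and the test must reject.

Thus $q$ calls to the test reveal the support $I$ of $y^*$. Solving $M_{II}y_I=-r_I$ gives $y^*$, which proves **E1**.

By Lemma 4.6, the same two cases apply to $(L^{\Psi_i})^\sharp\in\mathcal F$. This proves the last statement of the theorem. □

## 5 Extensions and Computational Considerations

### 5.1 Other Sign Rules and Inexact Multipliers

A *sign rule* is a set $\Sigma\subseteq\{-,0,+\}^2$ that contains $(+,+)$ and is closed under replacing a sign by $0$. A $\Sigma$-multiplier has the signs of each pair $(\mu_i,\nu_i)$ in $\Sigma$. Weak, A-, C-, M-, and strong stationarity all arise in this way.

**Proposition 5.1.** *Let $\Sigma$ be a sign rule.*

1. *If $\Sigma$ contains $(+,-)$ or $(-,+)$, then one LP returns either a descent direction or a $\Sigma$-multiplier.*
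2. *Otherwise, suppose that a polynomial-time test on $\mathcal F$ accepts whenever the origin is the unique solution, and accepts only if a $\Sigma$-multiplier exists. Then* **E1** *holds.*

**Proof.** If $(+,-)\in\Sigma$, then every multiplier with $\mu\ge0$ is a $\Sigma$-multiplier. By (2.1), it suffices to solve the piece $w=(1,\dots,1)$. The case $(-,+)$ is symmetric.

In part 2, every $\Sigma$-multiplier is a C-multiplier. The test is therefore admissible, and Theorem 4.1 applies. □

Our results also cover highly accurate multipliers. For integer data, suppose that a method returns $\lambda\ge0$, $\mu$, and $\nu$ with residual at most $\epsilon$ in (1.3), and with $\mu_i\nu_i\ge-\epsilon^2$ for all $i$.

In each pair with a negative product, set the entry of smaller magnitude to zero. The residual is then at most $\epsilon(1+qH)$. If this is less than $1/R$, Proposition 4.1(2) gives an exact C-multiplier. Hence such a method on $\mathcal F$, running in time polynomial in the input length and $\log(1/\epsilon)$, would imply **E1**. This is so even if the method is started at the unique solution.

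### 5.2 Computational Considerations

One should not expect to replace the P-LCP by an NP-hard problem.

**Proposition 5.2.** *Suppose that a polynomial-time oracle algorithm decides satisfiability correctly with every admissible test as its oracle. Then* NP = coNP.

**Proof.** Every LPEC has a descent direction or a C-multiplier, and one of polynomial length can be chosen. Simulate the algorithm, guessing such a certificate for each distinct query. Answer "reject" for a descent direction and "accept" for a multiplier.

These answers extend to an admissible test, by using B-stationarity on all other inputs. Every valid sequence of guesses therefore gives the correct output, and at least one such sequence exists. Hence unsatisfiability is in NP. □

Our results are worst-case statements, and their interpretation as lower bounds is conditional on the hardness of the P-LCP. The constructed problems have polynomial size, but the exponent is large, and their coefficients span exponentially many orders of magnitude in ratio while having polynomial bit length. We do not exclude methods whose cost is polynomial in $1/\epsilon$. Nor do we contradict the experience of Nurkanović and Leyffer (2025) that LPECs are usually easy in practice.

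## 6 Conclusions

We have shown that no concept between B- and C-stationarity can be checked in polynomial time unless the P-LCP is polynomial. This remains true for affine problems satisfying the MPEC-MFCQ. On one-parameter P-matrix MPECs, some such concept is polynomial exactly when B-stationarity itself is. We have also shown that computing C- or M-multipliers at a known solution is as hard as finding either those multipliers or a descent direction for an arbitrary LPEC.

Two questions remain open. We do not know whether a polynomial algorithm for the P-LCP would give an admissible test for all LPECs. We also do not know whether the problem in **F2** is complete for one of the standard classes of total search problems.
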